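# On the Minimax Regret Estimation of a Restricted Normal Mean among All Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** The mean of a $d$-variate normal distribution with known covariance matrix $\sigma^2I$ is to be estimated under squared error loss, given that its norm is at most $c\in(0,\infty]$. Regret is measured against ideal linear shrinkage. For $d=1$, Droge (2002) found the minimax regret rule among linear and soft threshold estimators. We remove the restriction on the estimators. For every $d$ and $c$ there is a unique minimax regret estimator, and it is admissible and proper Bayes.

For $d=1$ its maximal regret is strictly smaller than that of Droge's rule for every $c$. It is a three-point Bayes rule if $c\le\sqrt2\,\sigma$. As $c$ grows, the minimax regret approaches its unconstrained value exponentially fast but, in contrast to soft thresholding, never reaches it. As $d\to\infty$ we determine the minimax regret up to $o(\sigma^2)$, uniformly in $c$, and to second order when $c^2/(\sigma^2\sqrt d)\to\infty$. For $c=\infty$ it equals $\sigma^2\{2-4a_1d^{-1/3}+O(d^{-1/2})\}$, where $-a_1$ is the largest zero of the Airy function. No positive-part James–Stein estimator attains this expansion. Consequences for orthogonal series regression are given.

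*AMS subject classifications:* Primary 62C20; secondary 62C10, 62G08.

*Key words:* Bounded normal mean, minimax regret, least favourable prior, soft thresholding, James–Stein estimator, Airy function, orthogonal series estimation.

## 1 Introduction

Let the observation be

$$y\sim N_d(\theta,\sigma^2I),\tag{1}$$

with known $\sigma^2>0$, and let the mean satisfy

$$\|\theta\|\le c\quad\text{for a given } c\in(0,\infty].\tag{2}$$

The value $c=\infty$ means that there is no constraint. An estimator $\delta$ has risk $R(\delta,\theta)=E\|\delta(y)-\theta\|^2$. Its regret is the amount by which this risk exceeds that of the best multiple of $y$, chosen with knowledge of $\theta$.

For $d=1$, the ordinary minimax problem under (2) was studied by Ghosh (1964), Casella & Strawderman (1981), Bickel (1981) and Donoho et al. (1990). Work on the regret just described has concentrated on prescribed families of estimators. Without a constraint, Droge (1998) treated threshold rules, and Magnus (2002) compared a Laplace Bayes rule with the best member of a parametric class. Under (2), Droge (2002) proved that there is a unique optimal soft threshold and compared it with the optimal linear rule. Linear minimax regret estimation of vectors was studied by Eldar et al. (2004).

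For $d\ge3$, the James–Stein estimator has regret at most $2\sigma^2$; see Donoho & Johnstone (1995). Related criteria with other benchmarks appear in Hansen (2015) and Armstrong et al. (2025). The latter authors optimize a risk ratio over all estimators by means of least favourable priors.

In this paper we keep Droge's criterion and admit all estimators. Section 2 shows that the problem still has a unique solution, and that this solution is never a linear or soft threshold rule. We then study how it depends on $c$ for $d=1$, and we find the size of the minimax regret for large $d$. The last result gives, to second order, the best possible additive constant in the James–Stein oracle inequality when the estimator may be chosen freely.

Section 3 transfers the results to nonparametric regression. The proofs are collected in the Appendix.

## 2 Minimax regret estimation

Rescaling replaces $c$ by $c/\sigma$ and multiplies all risks by $\sigma^2$. We therefore take $\sigma=1$, except in Section 3. We write $Z=y-\theta$, $S=\|y\|^2$ and $\alpha=\|\theta\|^2$. The standard normal density in any dimension is $\phi$, and $\bar\Phi$ is the univariate upper tail probability. Estimators that agree almost everywhere are identified.

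### 2.1 Some estimators and their risks

The risk of $\lambda y$ is smallest at $\lambda=\alpha/(d+\alpha)$. This gives the ideal linear risk

$$\frac{d\alpha}{d+\alpha}=d-w(\theta),\qquad w(\theta)=\frac{d^2}{d+\|\theta\|^2}.\tag{3}$$

For $d=1$, Droge (2002) considered the class

$$\hat\Theta=\{\lambda y:0\le\lambda\le1\}\cup\{\operatorname{sgn}(y)(|y|-\lambda)_+:0\le\lambda\le\infty\}.\tag{4}$$

For each $\theta$, (3) is the smallest risk in this class.

A finite measure $\pi\ne0$ has marginal density and Bayes estimator

$$m_\pi(y)=\int\phi(y-\theta)\,\pi(d\theta),\qquad \delta_\pi(y)=y+\nabla\log m_\pi(y).\tag{5}$$

If $\pi$ is orthogonally invariant, $\delta_\pi$ has the form $\xi(S)y$. Let $N$ be a Poisson variable with mean $\alpha/2$, and let $S$, given $N$, be central $\chi^2_{d+2N}$. The classical representation of the risk is

$$R(\xi(S)y,\theta)=E\{\xi(S)^2S-4N\xi(S)+2N\};\tag{6}$$

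compare James & Stein (1961).

For $d\ge3$ we put $\nu=d-2$ and also use the estimators

$$\delta^q(y)=\Big(1-\frac{\nu-q(S)}{S}\Big)y.\tag{7}$$

The choice $q=0$ gives the James–Stein estimator.

### 2.2 Minimax regret principle

The regret of $\delta$ and the minimax regret are

$$r(\delta,\theta)=R(\delta,\theta)-d+w(\theta),\qquad V_d(c)=\inf_\delta\sup_{\|\theta\|\le c}r(\delta,\theta),\tag{8}$$

where the infimum extends over all measurable estimators. For $d=1$, $r$ is exactly the regret used by Droge. Outside his class it may be negative at some $\theta$.

Let $D(c)$ be the value in (8) when $d=1$ and $\delta$ is confined to $\hat\Theta$. Droge (1998, 2002) obtained the following results.

- For finite $c$, the best linear rule has slope $\lambda_L=1-(1+c^2)^{-1/2}$ and maximal regret $\lambda_L^2$.
- The value $D(c)$ is attained for every $c\le\infty$. The optimal rule is linear up to $c\approx2.42$ and a soft threshold rule beyond that point.
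- For $c\ge\bar\tau_\infty\approx2.73$, neither the threshold nor $D(c)$ depends on $c$. The reported value is $D(\infty)\approx0.387$.

To treat (8), define $J(0)=0$ and

$$J(\pi)=\int w\,d\pi-\int\frac{\|\nabla m_\pi\|^2}{m_\pi}\,dy.\tag{9}$$

Conditioning $Z$ on $y$ gives the identity of Brown (1971) in the form

$$\int r(\delta,\theta)\,\pi(d\theta)=J(\pi)+\int\|\delta-\delta_\pi\|^2m_\pi\,dy.\tag{10}$$

It holds for every $\delta$ and every finite $\pi\neq0$. No moments of $\pi$ are needed, because $Z$ is square integrable. In particular, each prior on the parameter space yields the lower bound $J(\pi)$ for the maximal regret.

**Lemma 1.** *Let $\Theta\subset\mathbb R^d$ be closed and orthogonally invariant, and let it contain $0$ and some other point.*

*(i) Among the probability measures on $\Theta$, $J$ has a unique maximizer $\pi$. It is orthogonally invariant, and $J(\pi)>0$.*

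*(ii) We have $r(\delta_\pi,\theta)\le J(\pi)$ on $\Theta$, with equality $\pi$-almost everywhere. No other estimator satisfies this inequality throughout $\Theta$.*

### 2.3 The optimal estimator

**Theorem 1.** *Let $d\ge1$ and $0<c\le\infty$.*

*(i) There is a unique estimator $\delta_c^*$ with maximal regret $V_d(c)$. It is admissible under (2), and it is the Bayes estimator for an orthogonally invariant probability measure $\pi_c$. This is the only prior on the set (2) whose Bayes estimator attains its maximal regret at every support point.*

*(ii) The set of norms of the support points of $\pi_c$ is finite if $c<\infty$. If $c=\infty$, it is an infinite sequence tending to infinity, and $\delta^*_\infty(y)-y$ is bounded.*

*(iii) The estimator $\delta_c^*$ is not a constant multiple of $y$ and vanishes on no nonempty open set. In particular,*

$$V_1(c)<D(c)\quad\text{for all } c\in(0,\infty].$$

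The next theorem describes the scalar solution in more detail.

**Theorem 2.** *Let $d=1$.*

*(i) If $0<c\le\sqrt2$, then $\pi_c$ has support $\{-c,0,c\}$, and $\delta_c^*$ equals*

$$t_\kappa(y)=\frac{c\sinh(cy)}{\cosh(cy)+\kappa},\tag{11}$$

*where $\kappa$ is the unique positive solution of $R(t_\kappa,c)-R(t_\kappa,0)=c^2/(1+c^2)$. Moreover, $V_1(c)=Et_\kappa(Z)^2$.*

*(ii) There are positive constants $k_1,k_2,\gamma$ such that, for all $0<c<\infty$,*

$$k_1\exp\big\{-c\sqrt{V_1(\infty)}\big\}\le V_1(\infty)-V_1(c)\le k_2e^{-\gamma c}.\tag{12}$$

*(iii) We have $V_1(3)<0.35$.*

By (12), every finite bound on the mean lowers the minimax regret. The constancy of $D(c)$ for $c\ge\bar\tau_\infty$ is thus caused by the restriction to (4). Part (iii) quantifies the gain at $c=3$, where $D(c)$ has already reached $D(\infty)$.

### 2.4 The minimax regret in large dimensions

We first record some properties of the regret of invariant estimators.

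**Lemma 2.** *Let $d\ge3$, and put $U(\alpha)=2-w(\theta)+\nu^2E(1/S)$.*

*(i) If $q$ is bounded and Lipschitz, and if $\xi(S)y$ has finite risk, then*

$$r(\delta^q,\theta)=2-U(\alpha)+E\{q(S)^2/S+4q'(S)\},\tag{13}$$

$$r(\xi(S)y,\theta)=E\{(S\xi(S)-2N)^2/S\}-U(\alpha).\tag{14}$$

*(ii) With $b=\alpha/(\nu+\alpha)$,*

$$\frac{2\nu}{d}(b-b^2+b^3)\le U(\alpha)\le2b\le\frac{2\alpha}{\nu}.\tag{15}$$

*(iii) If $\pi$ is an invariant prior and $p$ is the marginal density of $S$, then*

$$J(\pi)=2-\int U\,d\pi-4\int_0^\infty\frac{s\,p'(s)^2}{p(s)}\,ds.\tag{16}$$

Two functions enter the asymptotics. The first is $\rho(m)$, the ordinary minimax risk for a scalar normal mean in an interval of length $2m$, with $\rho(\infty)=1$. The second is

$$\Lambda(L)=\min\Big\{\int_0^L(u'^2+xu^2)\,dx:\ u\in H_0^1(0,L),\ \int_0^Lu^2\,dx=1\Big\},\qquad0<L\le\infty.\tag{17}$$

This is the lowest Dirichlet eigenvalue of $-u''+xu$ on $(0,L)$. For $L=\infty$ the eigenfunction is proportional to $\operatorname{Ai}(x-a_1)$, and $\Lambda(\infty)=a_1=2.338\ldots$, where $-a_1$ is the largest zero of the Airy function $\operatorname{Ai}$.

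**Theorem 3.**

*(i) We have $V_d(c)<2$ for all $d\ge3$ and all $c$, and*

$$\lim_{d\to\infty}\ \sup_{0<c\le\infty}\Big|V_d(c)-2\rho\Big(\frac{c^2}{\sqrt{8d}}\Big)\Big|=0.$$

*(ii) There are absolute constants $C$ and $d_0$ such that, for $d\ge d_0$ and $C\sqrt d\le c^2\le\infty$,*

$$V_d(c)=2-4\nu^{-1/3}\Lambda\Big(\frac{c^2}{2\nu^{2/3}}\Big)(1+\epsilon_{d,c}),\qquad|\epsilon_{d,c}|\le C\Big(d^{-1/6}+\frac{\sqrt d}{c^2}\Big).\tag{18}$$

*The maximal regret of the estimator (7), with the function $q$ given in (A10), satisfies the same expansion. In particular,*

$$V_d(\infty)=2-4a_1d^{-1/3}+O(d^{-1/2}).\tag{19}$$

*(iii) Uniformly in $a\ge0$, the estimator $(1-a/S)_+y$ has maximal regret at least $2-O(d^{-2/5})$ on $\mathbb R^d$. Hence no choice of $a=a(d)$ attains (19).*

### 2.5 Discussion

Droge favoured soft thresholding partly because its risk stays bounded when the bound $c$ is wrong. The estimator $\delta_\infty^*$ shares this property. For $d=1$ and $c\ge\bar\tau_\infty$ it has smaller maximal regret than his rule, both on $[-c,c]$ and on the whole line.

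In large dimensions the constraint acts on two scales. Bounds of order $d^{1/4}$ change the leading term of the regret. Bounds of order $d^{1/3}$ change only the coefficient of $d^{-1/3}$.

Several tools in the proofs have earlier sources. Discreteness of least favourable priors is obtained by the analyticity argument of Ghosh (1964); compare Bickel & Collins (1983) for unbounded parameter sets. Sign change arguments for priors with few atoms go back to Casella & Strawderman (1981). The link between second-order minimaxity and eigenvalue problems is due to Levit (1980) and Bickel (1981). Sudijono et al. (2026) used this link to obtain an Airy constant for randomized experiments. The Airy equation arises here for the same reason: the first-order value decreases linearly away from the hardest parameter.

Some questions remain open. We have no closed form for $V_1(\infty)$, and we do not claim that the two exponents in (12) can be made equal or that $\sqrt2$ is the largest bound for which (11) is optimal. The expansions in Theorem 3 are not intended as numerical approximations for small $d$.

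## 3 Application to nonparametric regression

Consider

$$y_i=f(x_i)+\varepsilon_i\qquad(i=1,\dots,n),$$

with distinct fixed design points and independent $N(0,\sigma^2)$ errors of known variance. Functions are identified with their values on the design, and the loss is $(n\sigma^2)^{-1}\sum_i\{\hat f(x_i)-f(x_i)\}^2$.

Let $\psi_1,\dots,\psi_n$ be orthonormal for the counting measure on the design, and write $f=\sum_i\theta_i\psi_i$. The empirical coefficients $\hat\theta_i=\sum_ky_k\psi_i(x_k)$ are independent $N(\theta_i,\sigma^2)$ variables. Split the indices into blocks $B_j$ of sizes $d_j$, and let

$$\mathcal F=\{f:\|\theta_{B_j}\|\le c_j\text{ for all }j\},\qquad0<c_j\le\infty.$$

Regret is now taken relative to the ideal linear shrinker with one factor for each block. Blocks of size one give the hyperrectangles and the regret of Droge (2002, Section 3).

**Corollary 1.** *Among all estimators of $f\in\mathcal F$, the unique minimax regret estimator has the coefficients*

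$$\hat\theta^*_{B_j}=\sigma\,\delta^*_{c_j/\sigma}(\hat\theta_{B_j}/\sigma),$$

*where $\delta^*$ is taken in dimension $d_j$. It is admissible on $\mathcal F$, and its maximal regret is $n^{-1}\sum_jV_{d_j}(c_j/\sigma)$. If all blocks have size one, this is strictly below the maximal regret of every rule that applies members of (4) to the standardized coefficients separately.*

Thus the optimal procedure treats the blocks separately, although its competitors may combine information from all of them.

## Appendix

The letter $C$ denotes positive constants whose value may change from line to line.

**Proof of Lemma 1.** The measures on $\Theta$ of mass at most one form a vaguely compact set. Suppose that $\pi_j\to\pi$ vaguely. Then $\int w\,d\pi_j\to\int w\,d\pi$, since $w$ vanishes at infinity. Also $m_{\pi_j}$ and its gradient converge pointwise. Hence $\limsup J(\pi_j)\le J(\pi)$. For $\pi\ne0$ this follows from Fatou's lemma, and for $\pi=0$ from $J(\pi_j)\le\int w\,d\pi_j$. Therefore $J$ attains a maximum $J^*\in[0,d]$.

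There is a maximizer $\pi$ of mass one. If $J^*>0$, this follows from $J(t\pi)=tJ(\pi)$. If $J^*=0$, we may take the unit mass at $0$.

Fix $\theta\in\Theta$. Let $\pi_t$ be the mixture of $\pi$ and the unit mass at $\theta$, with weights $1-t$ and $t$. By (10),

$$J^*\ge J(\pi_t)=(1-t)\int r(\delta_{\pi_t},\cdot)\,d\pi+t\,r(\delta_{\pi_t},\theta)\ge(1-t)J^*+t\,r(\delta_{\pi_t},\theta).$$

Thus $r(\delta_{\pi_t},\theta)\le J^*$. As $t\downarrow0$, $\delta_{\pi_t}\to\delta_\pi$ pointwise, so Fatou's lemma gives $r(\delta_\pi,\theta)\le J^*$. Equality holds $\pi$-almost everywhere by (10).

The unit mass at $0$ has Bayes estimator $0$, whose regret $\alpha^2/(d+\alpha)$ is positive for $\theta\neq0$. This excludes $J^*=0$.

If $r(\delta,\cdot)\le J^*$ on $\Theta$, then (10) forces $\delta=\delta_\pi$. In particular, any two maximizing priors have the same Bayes estimator. By (5) they have the same marginal density, and hence the same characteristic function. So $\pi$ is unique. Its invariance follows from that of $J$. □

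**Proof of Theorem 1.** Let $\pi=\pi_c$ be the prior of Lemma 1 for the set (2), and put $\delta=\delta_\pi$. The lemma and (10) show that $V:=V_d(c)=J(\pi)>0$ and that $\delta$ is the unique minimax regret estimator. A dominating estimator would be minimax regret as well, so $\delta$ is admissible.

If $c<\infty$, then $\|\delta\|\le c$. If $c=\infty$, the risk is at most $d+V$. This implies that $\delta(y)-y$ is bounded, a fact which goes back to Brown (1971) and can be seen as follows. The map $\delta$ is the gradient of the convex function $\log\int e^{\theta^Ty-\|\theta\|^2/2}\pi(d\theta)$. For any $y_0$, any unit vector $e$ and $y=y_0+e+Z$, we therefore have $(\delta(y)-\delta(y_0))^T(e+Z)\ge0$. Taking expectations gives

$$(\delta(y_0)-y_0)^Te\le E\{(\delta(y)-y_0)^T(e+Z)\}\le(1+\sqrt{d+V})\sqrt{1+d}=:K.\tag{A1}$$

Thus $\|\delta(y)-y\|\le K$. In particular $\delta$ is unbounded, and so is the support of $\pi_\infty$.

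In both cases $\delta$ has at most linear growth, so $t\mapsto R(\delta,te)$ extends to an entire function. By continuity, $r(\delta,\cdot)=V$ on the whole support of $\pi$. The norms of the support points are therefore zeros of the entire function

$$(d+t^2)\{R(\delta,te)-V\}-dt^2.$$

This function equals $d^2\neq0$ at $t=i\sqrt d$, so its zeros are isolated. This proves (ii).

If a prior $\pi'$ has the property stated at the end of (i), then $J(\pi')=\sup r(\delta_{\pi'},\cdot)\ge V$. Hence $\pi'=\pi$, which completes (i).

Suppose that $\delta(y)=\lambda y$. By (5), $m_\pi$ is a centred spherical normal density. Then $\pi$ is either a nondegenerate normal law or the unit mass at $0$. The first case contradicts (ii), and the second contradicts $V>0$. Since $\delta$ is real analytic and not identically zero, it cannot vanish on an open set. For $d=1$ it follows that $\delta\notin\hat\Theta$. As $D(c)$ is attained in $\hat\Theta$, uniqueness yields $V_1(c)<D(c)$. □

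**Proof of Theorem 2, item (i).**

*(a) The three-point problem.* Apply Lemma 1 to $\Theta=\{-c,0,c\}$, and call the value $V'>0$. The maximizing prior is not concentrated on $\{0\}$ or on $\{-c,c\}$, since on either set some linear rule has regret zero. Its mass $\epsilon$ on $\{-c,c\}$ thus lies in $(0,1)$. Its Bayes rule is $t_\kappa$ with $\kappa=e^{c^2/2}(1-\epsilon)/\epsilon$, and

$$r(t_\kappa,c)=r(t_\kappa,0)=Et_\kappa(Z)^2=V'\le\lambda_L^2.\tag{A2}$$

Any positive $\kappa$ satisfying the first equality gives a Bayes rule with constant regret on $\Theta$. By Lemma 1 there is only one such $\kappa$. It remains to prove that $r(t_\kappa,\theta)\le V'$ on $[0,c]$.

*(b) The bound $t_\kappa(y)\le y/2$ for $y\ge0$.* Put $s=c^2\le2$, $\zeta=\sqrt{1.95\,s}$ and $\kappa_0=\cosh\zeta$. Then

$$t_{\kappa_0}(y)=\frac c2\Big\{\tanh\frac{cy+\zeta}2+\tanh\frac{cy-\zeta}2\Big\}.$$

Integration by parts and $\operatorname{sech}^2x\ge e^{-x^2}$ give

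$$E\{Zt_{\kappa_0}(Z)\}\ge\frac s2\Big(1+\frac s2\Big)^{-1/2}\exp\Big(-\frac{\zeta^2}{4+2s}\Big).$$

With $v=s/(2+s)\le1/2$, the right side exceeds $\lambda_L$ if and only if

$$1.95\,v<\log\frac{1+v}{1-v}+\log\frac{1+\sqrt{1-v^2}}2.$$

The first logarithm is at least $2v+2v^3/3$. The second is at least $\frac14\log(1-v^2)\ge-v^2/3$. Their sum is at least $(2-\frac1{24})v$, so the inequality holds.

On the other hand, $E\{Zt_\kappa(Z)\}\le\lambda_L$ by (A2) and the Cauchy–Schwarz inequality. This expectation decreases in $\kappa$. Hence

$$\kappa>\kappa_0\ge1+0.975s+0.158s^2\ge3.58-2(2-s).$$

For $z>0$,

$$4\frac{\sinh z}z-\cosh z=\sum_{j\ge0}\frac{(3-2j)z^{2j}}{(2j+1)!}\le3+\frac{z^2}6-\frac{z^4}{120}-\frac{z^6}{1680}<3.58.$$

Indeed, the polynomial is largest where $3z^4+28z^2=280$, with value $3.571\ldots$. Since $\sinh z\ge z$, we obtain $2s\,z^{-1}\sinh z-\cosh z\le\kappa$. With $z=cy$ this is the required bound.

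*(c) A sign change argument.* Write $t_\kappa(y)=\xi(S)y$, so that $0\le\xi\le1/2$. Let $P_k(\alpha)=P(N=k)$, and let $E_k$ refer to $S\sim\chi^2_{2k+1}$. By (6),

$$R(t_\kappa,\theta)=\sum_{k\ge0}P_k(\alpha)R_k,\qquad R_k=E_k(\xi^2S-4k\xi+2k).$$

Put $e_k=R_k-R_0$. Since $\xi^2S=t_\kappa^2$ is nondecreasing in $S$ and $\xi\le1/2$, all $e_k$ are nonnegative.

With $h=1/2-\xi\ge0$ we have

$$\xi^2S-4k\xi+2k=\frac S4+h^2S-h(S-4k)\ge\frac S4-\frac{(S-4k)_+^2}{4S}.$$

For $k\ge2$ and $S\ge4k$, the inequality $2k+1\le5k/2$ gives

$$\frac{(S-4k)^2}{S(S-2k-1)^2}\le\frac1S\Big(1-\frac{3k}{2S}\Big)^2\le\frac8{81k}<\frac1{10k}.$$

Now $E_k(S-2k-1)^2=2(2k+1)\le5k$ and $R_0\le1/4$. Consequently,

$$e_k\ge\frac k2-\frac18\qquad(k\ge2).\tag{A3}$$

Using $\alpha P_{k-1}=2kP_k$, we find

$$(1+\alpha)\{r(t_\kappa,\theta)-V'\}=\sum_{k\ge1}2k\,b_kP_k(\alpha),\qquad b_k=\frac{e_k}{2k}+e_{k-1}-1.\tag{A4}$$

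Here $b_1\le b_2$, and (A3) shows that $b_k>0$ for $k\ge3$. So there is a $j$ with $b_k<0$ for $k<j$ and $b_k\ge0$ for $k\ge j$. After multiplication by $e^{\alpha/2}\alpha^{-j}$, every term of the series in (A4) is nondecreasing in $\alpha$. The series vanishes at $\alpha=c^2$ by (A2). It is therefore nonpositive for $0<\alpha\le c^2$. □

**Proof of Theorem 2, item (ii).** Write $V=V_1(\infty)$, $\pi=\pi_\infty$, $m=m_\pi$, $\delta=\delta^*_\infty$ and $\Delta=V-V_1(c)$. By (A1), $\psi=-m'/m$ satisfies $|\psi|\le K$.

*(a) A lower bound for $m$.* We use a differential inequality in the manner of Hodges & Lehmann (1951). Let $\beta(\theta)=E\psi(\theta+Z)$. Then

$$1+V\ge R(\delta,\theta)=1-2\beta'(\theta)+E\psi(\theta+Z)^2\ge1-2\beta'(\theta)+\beta(\theta)^2.$$

If $\beta$ exceeded $\sqrt V$ anywhere, it would grow without bound from that point on. This is impossible, so $\beta\le\sqrt V$. The function $E\log m(\theta+Z)$ has derivative $-\beta$ and differs from $\log m(\theta)$ by at most $K$. Thus

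$$m(y)\ge m(0)e^{-2K}e^{-y\sqrt V}\qquad(y\ge0).\tag{A5}$$

*(b) The lower bound in (12).* Put $u=(m_{\pi_c}/m)^{1/2}$. Applying (10) to $\pi_c$ and $\delta$ gives

$$4\int u'^2m\,dy=\int(\delta-\delta_c^*)^2u^2m\,dy\le\Delta.$$

For $y\ge y_0:=c+K+1$ we have $\delta-\delta_c^*\ge1$, so $\int_{y_0}^\infty u^2m\le\Delta$. By (A5), some $y_1\in[y_0,y_0+1]$ satisfies $u(y_1)^2\le C\Delta e^{c\sqrt V}$. For $0\le y\le y_0$ it follows that

$$u(y)^2\le2u(y_1)^2+2\Big(\int u'^2m\Big)\Big(\int_0^{y_1}\frac1m\Big)\le C\Delta e^{c\sqrt V}.$$

By symmetry, $1/2=\int_0^\infty u^2m\le\Delta+C\Delta e^{c\sqrt V}$. This proves the lower bound.

*(c) An exponential moment of $\pi$.* The argument is modelled on the weighted estimates of Agmon (1982). Under the prior $\pi$,

$$E\{e^{t(\theta-y)}\mid y\}=e^{t^2/2}\,\frac{m(y+t)}{m(y)}\le e^{t^2/2+K|t|}.\tag{A6}$$

For $0<s\le1$ and $M>0$, let $\chi(\theta)=\exp\{s\min(|\theta|,M)\}$. Then

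$$|\chi(\theta)-\chi(y)|\le s|\theta-y|e^{|\theta-y|}\chi(y),\qquad\chi(\theta)\ge e^{-|\theta-y|}\chi(y).$$

Together with (A6), the Cauchy–Schwarz and Jensen inequalities give

$$|\operatorname{Cov}(\theta,\chi(\theta)\mid y)|\le Cs\,\chi(y),\qquad\chi(y)\le C\,E(\chi(\theta)\mid y),$$

where $C$ does not depend on $y$, $s$ or $M$.

For the measure $\mu=\chi\pi$ we have $\delta_\mu-\delta=\operatorname{Cov}(\theta,\chi(\theta)\mid y)/E(\chi(\theta)\mid y)$. Hence $|\delta_\mu-\delta|\le Cs$. Since $r(\delta,\cdot)=V$ on the support of $\mu$, (9) and (10) yield

$$V\int\chi\,d\pi\le\int w\chi\,d\pi+Cs^2\int\chi\,d\pi.$$

Fix $s$ with $Cs^2\le V/3$. As $w(\theta)\le V/3$ for $|\theta|\ge\sqrt{3/V}$, we obtain $\int\chi\,d\pi\le(3/V)e^{s\sqrt{3/V}}$. Letting $M\to\infty$ shows that $\int e^{s|\theta|}\pi(d\theta)<\infty$.

*(d) The upper bound in (12).* Let $\tilde\delta(y)=\delta_c^*(y)$ for $|y|\le2c$, and $\tilde\delta(y)=y$ otherwise. For $|\theta|\le c$, its regret is at most $V_1(c)+E(Z^2;|Z|>c)$. For every $\theta$ its risk is at most $(1+3c)^2$, because $|\tilde\delta(y)-y|\le3c$. Integration with respect to $\pi$ gives

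$$V\le V_1(c)+E(Z^2;|Z|>c)+(1+3c)^2\pi(|\theta|>c).$$

By step (c), the upper bound holds with $\gamma=s/2$. □

**Proof of Theorem 2, item (iii).** We use a projected soft threshold rule, a type of estimator mentioned by Droge (2002, Section 2.4):

$$\delta(y)=\operatorname{sgn}(y)\min\{(|y|-0.6)_+,3\}.$$

Write $R(\theta)$ and $r(\theta)$ for its risk and regret, and put

$$G(u)=(1.36-u^2)\bar\Phi(u+0.6)+(u-0.6)\phi(u+0.6).$$

Direct integration gives

$$\begin{aligned}R(\theta)={}&1.36+(\theta^2-1.36)\{\bar\Phi(\theta-0.6)-\bar\Phi(\theta+0.6)\}\\&-(\theta+0.6)\phi(\theta-0.6)+(\theta-0.6)\phi(\theta+0.6)-G(3-\theta)-G(3+\theta).\end{aligned}$$

This formula yields the following values, rounded upwards.

| $\theta$ | 0 | 1 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| $r(\theta)$ | 0.346 | 0.205 | 0.273 | 0.327 | 0.308 | 0.270 |

To control $r$ between these points, note that

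$$R'(\theta)=2\theta P_\theta(|y|<0.6)-2(3-\theta)\bar\Phi(3.6-\theta)+2(3+\theta)\bar\Phi(3.6+\theta).\tag{A7}$$

The function $u\bar\Phi(u+0.6)$ decreases for $u\ge1$, and $P_\theta(|y|<0.6)<1/2$. Hence $R'(\theta)\le\theta$ on $[0,1]$. There $\theta^2/2\le\theta^2/(1+\theta^2)$, so $r(\theta)\le r(0)$.

Now let $1\le\theta\le3$. With $z=\theta-y>0$, the derivative of the first term in (A7) is

$$-2\int_{-0.6}^{0.6}(z^2-1+yz)\phi(z)\,dy\ge-4.8\,\phi(\sqrt3)-0.36\,\phi(1)>-0.515.$$

The derivative of the second term is at least $-2\max_{u\ge0}u\phi(u+0.6)>-0.241$. That of the third is at least $-8\phi(4.6)>-0.001$. Finally, $w''(\theta)\ge w''(3)=0.052$. Thus $r''\ge-0.71$ on $[1,3]$.

On an interval of length $1/2$, $r$ therefore exceeds its chord by at most $0.71/32$. This gives $r\le0.327+0.71/32<0.35$ on $[1,3]$. □

**Proof of Lemma 2.** *(i).* The unbiased risk estimate of Stein (1981) for (7) is $d+(q^2-\nu^2)/S+4q'$, which gives (13). Formula (14) follows by completing the square in (6), since $E(1/S\mid N)=1/(\nu+2N)$ and hence

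$$E(2N-4N^2/S)=\nu-\nu^2E(1/S).$$

*(ii).* Let $Q=\nu+2N$ and $M=EQ=\nu+\alpha$. The identity $1/Q=1/M-(Q-M)/M^2+(Q-M)^2/(M^2Q)$ leads to

$$U(\alpha)=\frac{2\alpha^2}{M(M+2)}+\frac{\nu^2}{M^2}E\frac{(Q-M)^2}{Q}.$$

We have $E(Q-M)^2=2\alpha$ and $E\{Q(Q-M)^2\}=2\alpha(M+2)$. The Cauchy–Schwarz inequality and $Q\ge\nu$ therefore give

$$\frac{2\alpha}{M+2}\le E\frac{(Q-M)^2}Q\le\frac{2\alpha}\nu.$$

Hence $U\le2b^2+2b(1-b)=2b$ and $U\ge2b\{b+(1-b)^2\}M/(M+2)$. Since $M/(M+2)\ge\nu/d$, (15) follows.

*(iii).* The density $m_\pi(y)$ is proportional to $p(S)S^{-\nu/2}$. By (5), $\delta_\pi$ differs from the James–Stein estimator by $2y\,p'(S)/p(S)$. Now apply (10) to the James–Stein estimator and use (13) with $q=0$. □

**Proof of Theorem 3, item (i).** Formula (16), applied to $\pi_c$, gives $V_d(c)<2$.

We use the following known facts (Ghosh, 1964; Bickel, 1981; Donoho et al., 1990). The function $\rho$ is continuous and nondecreasing, with limits $0$ at zero and $1$ at infinity. For finite $m$, $\rho(m)$ is the Bayes risk of a prior with finitely many atoms $\mu_j\in[0,2m]$ and weights $w_j$. The posterior mean under this prior is minimax on $[0,2m]$.

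Since $V_d$ is nondecreasing with values in $[0,2]$, uniform convergence follows from pointwise convergence. It thus suffices to take $c^2=m\sqrt{8d}$ with $m\in(0,\infty)$ fixed.

Put $\mu=\alpha/\sqrt{2d}\in[0,2m]$ and $X_d=(S-d)/\sqrt{2d}$. Along any sequence with $\mu\to\mu_0$, the law of $X_d$ tends to $N(\mu_0,1)$. For $d\ge4$ its characteristic function is bounded in modulus by $(1+2t^2/d)^{-d/4}\le(1+t^2/2)^{-1}$. By Fourier inversion, the densities converge pointwise as well.

*Upper bound.* Write the scalar minimax estimator as $x+k_0(x)$. The function $k_0$ is smooth, with bounded derivative. Given $\epsilon>0$, a smooth cutoff of $k_0$ gives a compactly supported smooth $k$ with

$$1+E\{(k^2+2k')(\mu+Z_1)\}\le\rho(m)+\epsilon\qquad(0\le\mu\le2m),$$

where $Z_1\sim N(0,1)$. Take $q(S)=\sqrt{2d}\,k(X_d)$. By (13),

$$r(\delta^q,\theta)\le2+2E\{k(X_d)^2d/S+2k'(X_d)\}.$$

On the support of $k$, $d/S\to1$ uniformly. Hence $\limsup V_d(c)\le2\rho(m)+2\epsilon$.

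*Lower bound.* Let $\pi$ be the invariant prior that puts mass $w_j$ on $\alpha=\sqrt{2d}\,\mu_j$, and write $\delta_\pi=\xi(S)y$. For each $\alpha\le c^2$, both $U(\alpha)$ and $E\{(2N-\alpha)^2/S\}$ are at most $2c^2/\nu$, which tends to zero.

Let $p_{j,d}$ be the density of $X_d$ at $\mu_j$. Under the joint law of $\theta$ and $y$,

$$E\frac{(S\xi(S)-\alpha)^2}S\ge\int_{-\sqrt{d/2}}^\infty\frac{2d}{d+x\sqrt{2d}}\ \min_t\sum_jw_j(t-\mu_j)^2p_{j,d}(x)\,dx.$$

By Fatou's lemma, the lower limit of the right side is at least $2\rho(m)$. Minkowski's inequality and (14) now give $\liminf J(\pi)\ge2\rho(m)$. □

**Proof of Theorem 3, item (ii).** All constants in this proof are absolute. Put

$$\ell=2\nu^{2/3},\qquad L=\frac{c^2}\ell,\qquad\eta=\frac{3\sqrt\nu}\ell=\frac32\nu^{-1/6},\qquad\epsilon=\eta+\frac\eta L.$$

The assumptions allow us to take $\epsilon$ smaller than any fixed constant. We must prove (18) with relative error $O(\epsilon)$.

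*(a) Properties of $\Lambda$.* By (17), $\Lambda$ is nonincreasing. Rescaling to the unit interval shows that $L^2\Lambda(L)$ is nondecreasing. Moreover,

$$a_1\le\Lambda(L)\le a_1+CL^{-2}.\tag{A8}$$

For $L\ge1$, multiply the half-line eigenfunction $u$ by $\chi(x)=\min\{1,(2-2x/L)_+\}$. The energy of $\chi u$ is $a_1\int\chi^2u^2+\int\chi'^2u^2$, which proves (A8) in this range. For $L<1$, use $L^2\Lambda(L)\le\Lambda(1)$.

*(b) Lower bound for the minimax regret.* We derive an information bound of van Trees type. Let $u>0$ be the minimizer in (17). Let $\pi$ be the invariant prior under which $\alpha$ has density $\omega(\alpha)=\ell^{-1}u(\alpha/\ell)^2$.

Denote the noncentral $\chi^2_k$ density by $f_k(s;\alpha)$, and the central one by $f_k(s)$. The Poisson mixture representation gives

$$\frac{\partial}{\partial s}f_d(s;\alpha)=\frac12\{f_\nu(s;\alpha)-f_d(s;\alpha)\}=-\frac\partial{\partial\alpha}f_\nu(s;\alpha).$$

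These densities are bounded uniformly in $\alpha$ when $s$ stays in a compact subset of $(0,\infty)$. Since $\omega$ vanishes at both ends of its range, integration by parts yields

$$p(s)=\sum_k\int P_k(\alpha)f_{d+2k}(s)\omega(\alpha)\,d\alpha,\qquad p'(s)=\sum_k\int P_k(\alpha)f_{\nu+2k}(s)\omega'(\alpha)\,d\alpha.$$

Because $sf_j(s)^2/f_{j+2}(s)=jf_j(s)$, the Cauchy–Schwarz inequality gives

$$\int\frac{sp'^2}p\,ds\le\int(\nu+\alpha)\frac{\omega'^2}\omega\,d\alpha.$$

Insert this and (15) into (16). The result is

$$2-V_d(c)\le2-J(\pi)\le4\nu^{-1/3}\Big\{\Lambda(L)+2\nu^{-1/3}\int_0^Lxu'^2\,dx\Big\}.$$

The eigenvalue equation and (A8) give

$$\int_0^Lxu'^2\,dx=\int_0^Lx\{\Lambda(L)-x\}u^2\,dx\le\Lambda(L)\min\{L,\Lambda(L)\}\le C\Lambda(L).$$

Hence

$$V_d(c)\ge2-4\nu^{-1/3}\Lambda(L)(1+C\nu^{-1/3}).\tag{A9}$$

*(c) Construction of the estimator.* We distinguish case A, where $L\le1/\eta$, from case B, where $L>1/\eta$. Set $L_1=L+40\eta$ in case A and $L_1=\infty$ in case B. By step (a), $\Lambda_1=\Lambda(L_1)$ satisfies

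$$\Lambda_1=\Lambda(L)\{1+O(\epsilon)\},\qquad\eta^2\Lambda_1=O(\epsilon).$$

Let $u_1>0$ be the eigenfunction on $(0,L_1)$, and put $h_0(t)=(u_1'/u_1)(t+20\eta)$. Then

$$h_0'(t)+h_0(t)^2=t+20\eta-\Lambda_1.$$

Within distance $21\eta$ of a finite endpoint of $(0,L_1)$, we have $|u_1''/u_1|\le B$ for some $B$ with $B\eta^2=O(\epsilon)$. By Sturm comparison, the inward logarithmic derivative of $u_1$ at distance $21\eta$ lies between $\sqrt B\cot(21\eta\sqrt B)$ and $\sqrt B\coth(21\eta\sqrt B)$. Define $H_-=h_0(\eta)$ and, in case A, $H_+=-h_0(L-\eta)$. It follows that

$$H_\pm=\frac{1+O(\epsilon)}{21\eta}.$$

Define a continuous function $h$ on $\mathbb R$ as follows.

- In both cases, $h=2H_-$ on $(-\infty,-\eta]$, and $h$ is linear on $[-\eta,\eta]$.
- In case A, $h=h_0$ on $[\eta,L-\eta]$, $h=-2H_+$ on $[L+\eta,\infty)$, and $h$ is linear in between.
- In case B, $h=h_0$ on $[\eta,1/\eta]$, and $h$ is constant on $[1/\eta,\infty)$.

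The estimator is (7) with

$$q(S)=2\nu^{1/3}(1-3\eta)\,h(T),\qquad T=\frac{S-d}\ell.\tag{A10}$$

*(d) A pointwise inequality.* In case B put $z=1/\eta+20\eta-a_1$. The standard expansion $\operatorname{Ai}'(z)/\operatorname{Ai}(z)=-\sqrt z+O(1/z)$ gives $h_0(1/\eta)^2\le z+1$. In both cases, at an interior extremum of the middle piece of $h$ we have $h^2=t+20\eta-\Lambda_1\le2/\eta$. Thus $h$ is Lipschitz and $|h|\le C/\eta$.

Let $W(t)=\min(t_+,1/\eta)$ and

$$\Psi_-(t)=0.01\,\eta^{-2}\big(I\{t\le-\eta\}-I\{|t|<\eta\}\big).$$

Put $\Psi_+(t)=\Psi_-(L-t)$ in case A and $\Psi_+=0$ in case B. We claim that, almost everywhere,

$$h'+h^2\le(1+\eta)W+20\eta-\Lambda_1+\Psi_-+\Psi_+.\tag{A11}$$

On the middle piece this follows from the equation for $h_0$. On the last piece in case B it follows from $h_0(1/\eta)^2\le z+1$. On the constant pieces with values $2H_-$ and $-2H_+$,

$$\eta^2(h'+h^2+\Lambda_1)=\frac4{441}+O(\epsilon)<0.01.$$

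On the linear pieces,

$$\eta^2(h'+h^2+\Lambda_1)\le-\frac1{42}+\frac4{441}+O(\epsilon)<-0.01.$$

This proves (A11).

*(e) The regret of the estimator.* Put $x=\alpha/\ell\le L$. Then $ET=x$. For $x\le1/\eta$ and large $d$,

$$\operatorname{Var}T=(2d+4\alpha)/\ell^2\le\eta^2/2.$$

Hence $EW(T)\le W(x)+\eta$. For $x>1/\eta$ the same bound holds because $W\le1/\eta$.

Chebyshev's inequality gives $E\Psi_-(T)\le0$ at $x=0$. The function $\Psi_-$ is nonnegative to the left of $-\eta$ and nonpositive to the right of it. The noncentral $\chi^2$ family has monotone likelihood ratio in its noncentrality parameter, so $E\Psi_-(T)\le0$ for all $x\ge0$. In case A the same argument, starting from $x=L$, gives $E\Psi_+(T)\le0$ for all $x\le L$. Thus (A11) yields

$$E\{h'(T)+h(T)^2\}\le(1+\eta)W(x)+22\eta-\Lambda_1.\tag{A12}$$

The variable $S$ is stochastically smallest at $\alpha=0$. There $\nu/S$ has mean $1$ and variance $2/(d-4)$. Therefore

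$$E\{h(T)^2(\nu/S-1)_+\}\le C\eta^{-2}\sqrt{2/(d-4)}\le C\eta.\tag{A13}$$

The lower bound in (15) increases with $\alpha$ and is at least $(2\alpha/d)(1+\alpha/\nu)^{-2}$. For $x\le1/\eta$ we have $\alpha/\nu\le8\eta/9$. For large $d$ and all $x$, it follows that

$$U(\alpha)\ge4\nu^{-1/3}(1-2\eta)W(x).\tag{A14}$$

With $\tau=1-3\eta$, formula (13) reads

$$r(\delta^q,\theta)=2-U(\alpha)+4\nu^{-1/3}E\{\tau^2h(T)^2\nu/S+\tau h'(T)\}.$$

Since $\tau^2\le\tau$ and $\tau(1+\eta)\le1-2\eta$, the bounds (A12)–(A14) give

$$\sup_{\|\theta\|\le c}r(\delta^q,\theta)\le2-4\nu^{-1/3}(\tau\Lambda_1-C\eta)\le2-4\nu^{-1/3}\Lambda(L)(1-C\epsilon).$$

Together with (A9), this proves (18) both for $V_d(c)$ and for the maximal regret of $\delta^q$. Taking $c=\infty$ gives (19). □

**Proof of Theorem 3, item (iii).** The estimator is (7) with $q(S)=\nu-\min(a,S)$, so $q'=-I\{S<a\}$. For large $d$, $(S-\nu)^2/S\ge4$ whenever $S\ge\nu+3\sqrt\nu$. Hence, for every $a$,

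$$q(S)^2/S+4q'(S)\ge-4I\{S<\nu+3\sqrt\nu\}.$$

Take $\alpha=d^{3/5}$. Then $S$ has mean $d+\alpha$ and fourth central moment $O(d^2)$. By Markov's inequality, the event on the right has probability $O(d^2/\alpha^4)=O(d^{-2/5})$. Also $U(\alpha)=O(d^{-2/5})$ by (15). The assertion follows from (13). □

**Proof of Corollary 1.** By Parseval's identity, the regret is $n^{-1}$ times the sum of the standardized block regrets. The stated rule therefore has maximal regret $n^{-1}\sum_jV_{d_j}(c_j/\sigma)$.

Give the vectors $\theta_{B_j}/\sigma$ the independent priors $\pi_{c_j/\sigma}$. The stated rule is the unique Bayes rule for this product prior, and its average regret equals its maximal regret. Every other estimator has larger average regret, and hence larger maximal regret. Admissibility follows from uniqueness, and the last assertion follows from Theorem 1(iii). □
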